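# A DETERMINISTIC ALGORITHM FOR THE DENSEST k-SUBGRAPH PROBLEM IN SPARSE RANDOM GRAPHS, IN A RANGE WHERE THE LINEAR RELAXATION FAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Densest k-Subgraph problem (DSP) asks for $k$ vertices inducing as many edges as possible. Billionnet and Roupin approximate it by the better of a greedy peeling and a rounded linear relaxation. We ask what is gained by peeling first and fixing the surviving vertices in the relaxation. We study the random graph $G(n,\lambda/n)$ with fixed $\lambda>1$ and $k/n\to\alpha$. We identify a number $\alpha^*$ such that the relaxation is asymptotically exact at $\alpha^*$ and has a gap of order $n$ for every $0<\alpha<\alpha^*$. On a nonempty interval $(\alpha_1,\alpha^*)$, fixing the survivors of a fractional peeling closes this gap. There we obtain the limit of the optimum divided by $n$, and a deterministic polynomial-time algorithm which is optimal up to $o(n)$ edges with high probability. For large $\lambda$, the interval contains every $\alpha$ with $e^{-\lambda/14}<1-\alpha<10^{-4}(\lambda\ln\lambda)^{-1/2}$.

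**Keywords:** Densest subgraph, Linear programming, Random graphs, Cores.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, and let $e(S)$ count the edges inside $S\subseteq V$. The optimal value of DSP is $OPT=\max\{e(S):|S|=k\}$. In the worst case it can be approximated within $O(n^{1/4+\varepsilon})$ (Bhaskara et al. 2010). For $n=ck$, the deterministic ratio $\max(d,\frac8{9c})$ is obtained in (Billionnet and Roupin 2008), where $d=|E|/\binom n2$. The first term comes from repeatedly removing a vertex of minimum degree (Asahiro et al. 2000). The second comes from rounding a linear relaxation, whose value we call $LP$.

This relaxation is exact when $k$ is the size of a maximizer of $e(S)-t|S|$ for some $t$. These are the sizes solved in (Nagano et al. 2011). For $G(n,\lambda/n)$, the limit of this unconstrained problem was conjectured in (Hajek 1990) and established in (Anantharam and Salez 2016). Integer values of $t$ correspond to cores and orientability (Pittel et al. 1996, Cain et al. 2007, Fernholz and Ramachandran 2007). These results describe the concave envelope of $OPT$ as a function of $k$, but not $OPT$ where it lies below that envelope.

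Size constraints have also been treated by spin glass methods, with errors $o(\sqrt\lambda)n$ as $\lambda\to\infty$ (Dembo et al. 2017). The idea that a metastable solution of the cavity equations describes a size-constrained problem is familiar, as a heuristic, in physics (see Šulc and Zdeborová 2010 for graph partitioning).

Our contribution is to compute $OPT$ on an interval of sizes where it lies strictly below the envelope, for every fixed $\lambda>1$. To our knowledge, no such limit was known at a fixed average degree. We obtain it by composing the two procedures that Billionnet and Roupin run separately. Section 2 recalls the linear programming approach. Section 3 gives the algorithm and the main result (Theorem 3.9). Section 4 makes the interval explicit for large $\lambda$, and Section 5 concludes.

## 2. The linear programming approach

Throughout, $G=G(n,\lambda/n)$ with $\lambda>1$ fixed, and $k/n\to\alpha\in(0,1)$. Limits and $o(n)$ terms are in probability, and "whp" means with probability tending to one. For $K\subseteq V$ with $|K|\le k$, consider

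$$(PL_K)\quad\Big\{\max f_L(x)=\sum_{uv\in E}\min(x_u,x_v)\ :\ \sum_v x_v=k,\ x\in[0,1]^V,\ x_v=1\ (v\in K)\Big\}.$$

Its value is $LP_K$, and $LP=LP_\emptyset$. Put $H_t(S)=e(S)-t|S|$, which is supermodular. Put also $M^K_t=\max_{S\supseteq K}H_t(S)$ and $M_t=M_t^\emptyset$. Since $f_L(x)-t\sum x_v=\int_0^1H_t(\{x>\theta\})\,d\theta$, duality gives

$$LP_K=\min_t\,(M_t^K+tk).\tag{1}$$

A minimizing $t$ is a *multiplier*. A feasible $x$ is optimal exactly when all its level sets attain $M_t^K$ for this $t$.

Fix $t>1$. For a finite measure $\nu$ on $(0,1]$, write $|\nu|$ for its mass and $\bar\nu(x)=\nu((x,1])$ for its tail. Let $Y_\nu$ be the sum of the points of a Poisson process of intensity $\nu$, and let $X_\nu=Y_\nu+1-t$. Define $T\nu=T_\lambda\nu$ by

$$\overline{T\nu}(x)=\lambda P(X_\nu>x)\qquad(0\le x<1).$$

A *solution* is a measure with $T\nu=\nu$. We write $\nu'\preceq\nu$ if $\bar\nu'\le\bar\nu$. We use the $L^1$ distance between tails, for which the measures of mass at most a given constant form a compact set.

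The map $T$ is jointly continuous, increasing in $\nu$ and $\lambda$, and decreasing in $t$. So the iterates of $\nu$ converge monotonically to a solution whenever $T\nu\preceq\nu$ or $T\nu\succeq\nu$. Starting from $\lambda\delta_1$ gives the largest solution $\nu_t$. Define

$$B(\nu)=E(Y_\nu-t)_+-\frac1{2\lambda}\int_0^1\bar\nu(x)\bar\nu(1-x)\,dx.$$

For a solution, let $\xi,\xi'$ be independent, with law $\nu/\lambda$ on $(0,1]$ and the remaining mass at $0$. The subtracted term is $\frac\lambda2E(\xi+\xi'-1)_+$. The Mecke formula gives $E[Y_\nu;Y_\nu>t]=\lambda E[\xi;\xi+\xi'>1]$, whence

$$B(\nu)=\tfrac\lambda2P(\xi+\xi'>1)-tP(Y_\nu>t).\tag{2}$$

**Theorem 2.1** (Anantharam and Salez 2016, Theorems 2 and 3). *The maximum $\Psi(t)$ of (2) over all solutions is continuous and nonincreasing in $t$. The maximum of $e(S)/|S|$ in $G$ converges to $\rho=\sup\{t:\Psi(t)>0\}$.*

Thus $\Psi(\rho)=0$ and $M_\rho=o(n)$. We have $\rho>1$, since the giant component has linear excess. We set

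$$B_t=B(\nu_t),\qquad a_t=P(Y_{\nu_t}>t),\qquad\alpha^*=a_\rho.$$

We need three standard tools. First, along the segment $\nu_{(u)}=(1-u)\nu'+u\nu$, for $\varphi$ bounded or Lipschitz,

$$\frac d{du}E\varphi(Y_{\nu_{(u)}})=\int E\big[\varphi(Y_{\nu_{(u)}}+x)-\varphi(Y_{\nu_{(u)}})\big]\,(\nu-\nu')(dx).\tag{3}$$

Second, small sets are sparse.

**Lemma 2.2.** *If $q>1$ and $4\lambda(e\lambda\delta/2q)^{q-1}\le\frac12$, then whp $e(W)\le q|W|$ whenever $|W|\le\delta n$.*

*Proof.* The expected number of violating sets of size $i\le\delta n$ is at most $(en/i)^i(e\lambda i/2qn)^{qi}\le[4\lambda(e\lambda i/2qn)^{q-1}]^i$. The sum tends to zero by dominated convergence. □

Third, $G$ converges locally in probability to the Poisson($\lambda$) Galton–Watson tree $\mathcal T$ with root $o$. Local limits satisfy the mass transport principle (Aldous and Lyons 2007). A function of a vertex is *local* if it depends only on a ball of fixed radius. We use the following facts.

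- Any $o(n)$ vertices meet $o(n)$ edges.
- A vertex set defined measurably from $\mathcal T$ can be approximated by local ones. A diagonal choice gives a *copy* in $G$ which converges locally to it.
- Further vertex sets of $G$ have joint local limits along subsequences. This remains true after conditioning on an event of probability bounded away from zero.
- If $U\supseteq K$ and $H_t(U)\ge M_t^K-o(n)$, then almost surely no finite change outside the limit of $K$ improves the limit of $U$. Otherwise, linearly many distant changes would improve $U$ by an amount of order $n$.

## 3. A deterministic algorithm for DSP below $\alpha^*$

The main result is obtained in three steps. First, we show that $\nu_t$ stays nonzero and well behaved slightly beyond $t=\rho$, where the relaxation no longer sees it (Lemmas 3.1 to 3.3). Second, we show that all large sets with $e(S)/|S|$ close to $\rho$ nearly contain one common set (Lemmas 3.4 and 3.5). Third, we deduce that a core can be fixed at negligible cost, and that the remaining program has an almost integral optimum (Lemmas 3.6 to 3.8).

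For a random variable $X$, let $p_j(X)$ be the probability that the first $j$ partial sums of independent copies of $X$ all lie in $(0,1]$. For a solution $\nu$, put $N=\sum_{j\ge0}\lambda^jp_j(X_\nu)$. In the next lemma $\lambda$ varies.

**Lemma 3.1.** *Fix $t>1$. There are $\lambda_c$ and nonzero solutions $\nu^\lambda$, $\lambda>\lambda_c$, which are continuous in total variation and have $N<\infty$. Every nondecreasing family of nonzero solutions, indexed by an open interval of values of $\lambda$, is part of this family.*

*Proof.* Let $\nu,\nu'$ be solutions for $\lambda,\lambda'$. For $w\in[0,1]$ put
$$g(w)=\lambda P(w+X_\nu>1)-\lambda'P(w+X_{\nu'}>1).$$
For $w>0$ this equals $(\bar\nu-\bar\nu')(1-w)$. Let $\tilde X=X_{\nu_{(u)}}$, with $u$ uniform on $[0,1]$. By (3),

$$g(w)=(\lambda-\lambda')P(w+X_\nu>1)+\lambda'E\big[g(w+\tilde X);\,0<w+\tilde X\le1\big].\tag{4}$$

*An exponential tilt.* Let $\Theta(\sigma)$ be the image of $\sum_{i\ge0}\sigma^{*i}/i!$ under $y\mapsto y+1-t$, so that $X_\nu$ has law $e^{-|\nu|}\Theta(\nu)$. For a nonzero solution define $A>0$, $z$ and $\mu$ by
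$$A=\lambda P(X_\nu>1),\qquad z=\lambda e^{-|\nu|}A^{t-1},\qquad\nu(dx)=A^x(\delta_1+\mu)(dx).$$
Tilting commutes with convolution, so $\lambda P(X_\nu\in dx)=zA^x\Theta(\delta_1+\mu)(dx)$. Hence

$$\mu=z\,\Theta(\delta_1+\mu)|_{(0,1]},\qquad 1=z\int_{x>1}A^{x-1}\,\Theta(\delta_1+\mu)(dx).\tag{5}$$

Conversely, a finite $\mu$ and positive $A,z$ satisfying (5) give a solution for $\lambda=zA^{1-t}e^{|\nu|}$. The point is that the first equation involves only $z$.

Define $R\sigma=z(\Theta(\delta_1+\mu)*\sigma)|_{(0,1]}$. Then $\mu=R\delta_0$ and $\int A^x(R^j\delta_0)(dx)=\lambda^jp_j(X_\nu)$. So $N<\infty$ if and only if $\sum_j|R^j\mu|<\infty$.

*The family.* Iterate the first equation of (5) from $\mu^{(0)}=0$. The iterates $\mu^{(j)}$ increase to its least solution $\mu_z$, a power series in $z$ whose coefficients are nonnegative measures. Its radius of convergence $z_c$ is positive, because $|\mu^{(j+1)}|\le ze^{1+|\mu^{(j)}|}$.

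For $z<z_c$, the right side of the second equation has positive derivatives in $A$ and $z$, and goes from $0$ to $\infty$ with $A$. It therefore defines a smooth function $A(z)$, with $\dot A<0$ and $A(0+)=\infty$. We obtain a curve of solutions, smooth in total variation, with parameter $\lambda(z)\ge A(z)$. Differentiation gives $z\dot\mu_z=\mu_z+R(z\dot\mu_z)\ge\sum_jR^j\mu_z$, so $N<\infty$.

Now differentiate (4) along this curve. The derivative $\dot g$ is bounded, has $\dot g(0)=\dot A$, and satisfies (4) with $\dot\lambda,\lambda,X_\nu$ in place of $\lambda-\lambda',\lambda',\tilde X$. Iterate this identity from $w=0$. The remainder is $O(\lambda^jp_j(X_\nu))\to0$, so $\dot A$ is a positive multiple of $\dot\lambda$. Thus $\lambda(z)$ is strictly decreasing, and its range is an interval $(\lambda_c,\infty)$. This defines $\nu^\lambda$.

*Other families.* Take a nondecreasing family of nonzero solutions. At almost every $\lambda$, it is continuous and $A$ has a finite derivative. At such a point let $\lambda'\uparrow\lambda$. As $g\ge0$, iterating (4) gives
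$$A(\lambda)-A(\lambda')\ge(\lambda-\lambda')P(X_\nu>1)\sum_j\lambda'^jp_j(\tilde X).$$
We can couple so that $\tilde X\le X_\nu$ and $\tilde X\to X_\nu$ almost surely. Then $\liminf p_j(\tilde X)\ge p_j(X_\nu)$, and Fatou's lemma gives $N<\infty$.

For $\sigma'\le\sigma$ we have $\Theta(\sigma)-\Theta(\sigma')\le\Theta(\sigma)*(\sigma-\sigma')$. Hence $0\le\mu-\mu^{(j)}\le R^j\mu\to0$, so $\mu=\mu_z$ and $z\le z_c$. The value $z=z_c$ accounts for at most one $\lambda$. The family thus agrees with $\nu^\lambda$ almost everywhere. By its monotonicity and the continuity of $\nu^\lambda$, it agrees everywhere. □

We return to our fixed $\lambda$. Call $t>1$ *stable* if there is a nonzero solution for some $\lambda'<\lambda$. A nonzero $\omega\preceq T_{\lambda'}\omega$ suffices. Lemma 3.1, applied to the largest solutions, shows that for stable $t$ the measure $\nu_t$ has $N<\infty$, and that $a_t$ is continuous in $\lambda$.

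**Notation 1.** Write $[y]_0^1=\min(1,\max(0,y))$. On the directed edges of any graph, define *messages*

$$\xi^0_{u\to v}=1,\qquad\xi^{r+1}_{u\to v}=\Big[1-t+\sum_{w\sim u,\,w\ne v}\xi^r_{w\to u}\Big]_0^1,\qquad Y_v^r=\sum_{u\sim v}\xi^r_{u\to v}.\tag{6}$$

For integer $t$ this is the usual description of the peeling of vertices of degree at most $t$. On $\mathcal T$ these quantities decrease to limits $\xi_{u\to v}$ and $Y_v$, whose laws are given by $\nu_t$. Put $X_{u\to v}=Y_u-\xi_{v\to u}+1-t$, so that $\xi_{u\to v}=[X_{u\to v}]_0^1$. Define
$$\mathcal C_t=\{v:Y_v>t\},\qquad\mathcal L_t=\{v:Y_v=t\},$$
and let $C_t$ be a copy of $\mathcal C_t$ in $G$. We say that $v$ *needs* its neighbour $u$ if $\xi_{u\to v}>0$. The definitions give three facts.

**[A]** If $Y_v\ge t$, then $0\le\xi_{u\to v}+\xi_{v\to u}-1\le Y_v-t$ for each neighbour $u$. If also $v$ needs $u$, then $Y_u\ge t$.

**[B]** A vertex of $\mathcal C_t$ needs only vertices of $\mathcal C_t$, and at least two of them. It sends the message $1$ to each neighbour outside $\mathcal C_t$.

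**[C]** An edge lies inside $\mathcal C_t$ exactly when its two messages sum to more than $1$. Hence $H_t(C_t)=nB_t+o(n)$ by (2).

Call a path $v_0,\dots,v_j$ *active* if $X_{v_i\to v_{i-1}}\in(0,1]$ for all $i\ge1$. Read from the far end, these values are successive partial sums. By the Mecke formula, the expected number of active paths from $o$ is therefore $N$.

For $v\in\mathcal L_t$, let $D(v)\ni v$ be the set reached from $v$ by chains of needs inside $\mathcal L_t$, and let $D^-(v)=\{u:v\in D(u)\}$. These chains are active by [A]. Thus, for stable $t$, $D(v)$ is almost surely finite, and so is $D^-(v)$ by mass transport.

**Lemma 3.2.** *(a) If $\nu\neq0$ is a solution at $t>1$ and $B(\nu)\ge0$, then $t$ is stable and $\nu=\nu_t$.*

*(b) If $s$ is stable and $1<t<s$, then $t$ is stable, and $\nu_t$ is the only solution at $t$ which is $\succeq\nu_s$.*

*(c) The stable values form an open interval $(1,t_c)$ containing $\rho$. On it $a_t$ is strictly decreasing, and $B_\rho=0$.*

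*Proof.* Let $\nu$ be a nonzero solution. For $\lambda'<\lambda$ the iterates $T_{\lambda'}^j\nu$ decrease to a solution which is nondecreasing in $\lambda'$. If one of these limits is nonzero, then $t$ is stable, and Lemma 3.1 gives $\nu\succeq\nu^{\lambda'}$ for $\lambda'$ near $\lambda$. Hence $\nu=\nu_t$. This proves (b), since there the iterates stay above the largest solution for $(\lambda',s)$.

For (a), suppose that all the limits vanish. We show that $B(\nu)<0$. Choose $\theta$ with $\lambda e^{-\theta(t-1)}\le\frac14$ and put $\psi(\omega)=\int(e^{\theta x}-1)\,d\omega$. Then
$$\psi(T\omega)\le\lambda e^{-\theta(t-1)}(e^{\psi(\omega)}-1)\le\psi(\omega)/2\qquad\text{if }\psi(\omega)\le1.$$
In particular, nonzero solutions have $\psi>1$.

By (3), the derivative of $B$ at $\omega$, in a direction with tail $\Delta$, is $\frac1\lambda\int_0^1\Delta(x)(\overline{T\omega}-\bar\omega)(1-x)\,dx$. If $T\omega\preceq\omega$, every point of the segment from $\omega$ to $T\omega$ has the same property. So $B$ is nondecreasing along this segment, and

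$$B(T\omega)-B(\omega)\ge\frac1{2\lambda}\int_0^1\Delta(x)\Delta(1-x)\,dx,\qquad\Delta=\bar\omega-\overline{T\omega}.\tag{7}$$

Follow the segments joining the iterates $T^j_{\lambda'}\nu$ until $\psi=1$, and take a subsequential limit as $\lambda'\uparrow\lambda$. We get $\omega$ with $\psi(\omega)=1$, $T\omega\preceq\omega$ and $B(\omega)\ge B(\nu)$. The iterates $\omega_j=T^j\omega$ and their masses tend to zero, so $B(\omega_j)\uparrow0$.

For some $j$ we have $|\omega_{j+1}|<|\omega_j|$. In a monotone coupling, the event $\{Y_{\omega_{j+1}}=0,\ Y_{\omega_j}>t\}$ then has positive probability. So $\bar\omega_{j+2}<\bar\omega_{j+1}$ on all of $[0,1)$, and (7) is positive at $\omega_{j+1}$. Thus $B(\nu)<0$.

We turn to (c). For $t<\rho$, part (a) gives $B_t=\Psi(t)>0$. As $t\uparrow\rho$, the measures $\nu_t$ converge to a solution with $B=0$ and $\psi\ge1$. By (a), $\rho$ is stable and $B_\rho=0$.

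For openness, let $t$ be stable, and choose $\lambda_c<\lambda'<\lambda''<\lambda$. On the tree of mean $\lambda'$, let $Z_{u\to v}<\infty$ count the active paths beginning with $v,u$. Put $\hat\xi=(\xi-\varepsilon Z)_+$. Applying (6) to $\hat\xi$ with parameter $t+\varepsilon$ returns at least $\hat\xi_{u\to v}$ whenever $X_{u\to v}\le1$. When $X_{u\to v}>1$ it returns $1$, outside an event whose probability vanishes with $\varepsilon$. All tails of $\hat\xi$ are at least $P(X_{u\to v}>1)>0$, so the factor $\lambda''/\lambda'$ absorbs this error. For small $\varepsilon$, the measure $\omega=\lambda'\,\mathrm{law}(\hat\xi)|_{(0,1]}$ thus satisfies $\omega\preceq T_{\lambda''}\omega$ at $t+\varepsilon$.

Finally, let $t$ be stable and rational, with denominator $j$. With positive probability $\mathcal T$ has a path $v_1,\dots,v_j=o$ on which $v_1,\dots,v_i$ have altogether $\lfloor i(t-1)\rfloor+1$ other children for each $i$, all sending $1$. The message of $v_i$ is then $\lfloor i(t-1)\rfloor+1-i(t-1)$, and $Y_o=t$. So $P(o\in\mathcal L_t)>0$ at every stable rational $t$. Since messages decrease with $t$, the function $a_t$ is strictly decreasing. □

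**Algorithm 1.** Let $s$ be a stable rational number. Run (6) on $G$ with parameter $s$ for $r=\lceil\ln\ln n\rceil$ rounds, and return $K=\{v:Y_v^r\ge s\}$.

Balls of this radius can be coupled with those of $\mathcal T$. So the messages converge locally to those of $\mathcal T$, and $K$ converges to $\mathcal K=\mathcal C_s\cup\mathcal L_s$. Note that $\mathcal K\subseteq\mathcal C_t$ for $t<s$.

**Lemma 3.3.** *Let $1<t<s$. Almost surely, every vertex set $\mathcal U$ of $\mathcal T$ for which no finite change outside $\mathcal K$ increases $H_t$ has these properties.*

*(a) $\mathcal U\setminus\mathcal C_t\subseteq\mathcal L_t$, and vertices of $\mathcal U\setminus\mathcal C_t$ need only vertices of $\mathcal U$. If $\mathcal U\neq\emptyset$, then $\mathcal U$ meets $\mathcal C_t$.*

*(b) If $\mathcal K\subseteq\mathcal U$, then $\mathcal C_t\subseteq\mathcal U$.*

*Proof.* (a) Root the tree at $v\in\mathcal U\setminus\mathcal C_t$. Consider deleting a connected subset of $\mathcal U\setminus\mathcal C_t$ which contains $v$ and lies within distance $r$ of it. The least loss is $\sum_uc_u-t$, where sums run over children in $\mathcal U$. Here $c_u=1$ if $u$ may not be deleted, and $c_u=\min(1,1-t+\sum_wc_w)$ otherwise. By [B] and induction, $c_u\le\xi^r_{u\to v}$.

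The loss is nonnegative, so $t\le\sum_{u\in\mathcal U}\xi_{u\to v}\le Y_v\le t$. This proves the first sentence. It follows that $D(v)\subseteq\mathcal U$. Some vertex of $D(v)$ needs a vertex of $\mathcal C_t$, since otherwise [A] would give $t|D(v)|=e(D(v))<|D(v)|$.

(b) Put $\zeta_{u\to v}=1$ for $u\in\mathcal U$. For $u\notin\mathcal U$, delete the edge $uv$, and let $\zeta_{u\to v}=(1+y)_+$, where $y$ is the supremum of the gains from adding to $\mathcal U$ a finite connected set of new vertices containing $u$. No addition is profitable, so $\zeta\le1$. Splitting the added set into branches gives
$$\zeta_{u\to v}\ge\Big[1-t+\sum_{w\neq v}\zeta_{w\to u}\Big]_0^1,\qquad\sum_u\zeta_{u\to v}\le t\quad(v\notin\mathcal U).$$

We claim that $\zeta$ dominates the messages at parameter $s$. If $X_{u\to v}>1$ at that parameter, then $u\in\mathcal K$ and $\zeta_{u\to v}=1$. If $X_{u\to v}\le0$, there is nothing to prove. The other cases follow by induction on the finite number of active paths.

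Now iterate (6) at parameter $t$, starting from the messages at $s$. The iterates increase, and stay below both $\zeta$ and the messages $\xi$ at $t$. By Lemma 3.2(b) their limit has the law of $\xi$, so it equals $\xi$. Thus $\xi\le\zeta$, and $Y_v\le t$ for $v\notin\mathcal U$. □

In the next two lemmas $t=\rho$ and $C=C_\rho$. The random bonuses below are a standard way to remove correlations (compare Montanari 2008).

**Lemma 3.4.** *Let $\phi$ be bounded and local, and let $\varepsilon_n\to0$. Choose $j$ uniformly in $\{1,\dots,J\}$, with $J=\lceil\sqrt n\rceil$, and choose independent uniform vertices $w_1,\dots,w_j$. Put $h=\varepsilon_n\phi+\sum_i1_{w_i}$, and let $S$ be the largest maximizer of $H_t(S)+h(S)$. Then $\min(|S|,|C\setminus S|)=o(n)$.*

*Proof.* Write $M(G,h)$ for the maximum. For a multiset $W$ of vertices put $\nabla(W)=M(G,h+1_W)-M(G,h)$, and put $\gamma_u=\nabla(u)\in[0,1]$. Supermodularity gives $\nabla(W)\ge\sum_W\gamma_u$. The expected maximum is therefore convex in the number of bonuses, with increments in $[0,1]$. Telescoping over $j$ gives, for $W$ made of $i$ independent uniform vertices,

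$$E\Big|\nabla(W)-\sum_{u\in W}\gamma_u\Big|\le i^2/J.\tag{8}$$

Below, $\approx$ means equality up to an error vanishing in $L^1$. Removing a random vertex or edge changes $h$ by $o(1)$ in expected $\ell^1$ norm, and $M$ is Lipschitz for this norm. Such changes are absorbed in $\approx$.

*Removing a vertex.* Let $o$ be a uniform vertex, with neighbourhood $\Gamma$, and let a minus sign refer to $G-o$. Up to $o(1)$ in total variation, $\Gamma$ is an independent sample of Poisson($\lambda$) many uniform vertices. Let $m_o$ be the best value with $o$, minus the best value without it. By (8),
$$m_o\approx\nabla^-(\Gamma)-t\approx\sum_{u\in\Gamma}\gamma_u^--t,\qquad\gamma_o=[1+m_o]_0^1.$$
For another uniform vertex $w$, (8) also gives
$$\gamma_w\approx\max(\gamma^-_w,\nabla^-(\Gamma+w)-t)-\max(0,\nabla^-(\Gamma)-t)\approx\gamma_w^-.$$
Let $\gamma_{u\to v}$ denote $\gamma_u$ computed in $G-uv$. The same calculation gives $m_o\approx\sum_{u\in\Gamma}\gamma_{u\to o}-t$.

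Let $\pi_n$ be $\lambda$ times the empirical law of the $\gamma_u$, restricted to $(0,1]$. Take a subsequential limit $(\pi,m)$ in law of $(\pi_n,m_o)$. By the two displays, $m+t$ has conditional law $Y_\pi$ given $\pi$. Since $o$ is uniform, $[1+m]_0^1$ has conditional law $\pi/\lambda$ on $(0,1]$. Hence $\pi$ is almost surely a solution.

*Removing an edge.* Let $d_{uv}=M(G,h)-M(G-uv,h)$. Then $d_{uv}=(\nabla(u+v)-1)_+$, with $\nabla$ computed in $G-uv$. For an edge inside $S$ we have $\nabla(u+v)=1+d_{uv}$, and for any other edge $d_{uv}=0$. Summing over the edges $uv$ of $G$ amounts, asymptotically, to $\lambda n/2$ times sampling a uniform pair to be added. So (8) applies, and $\frac1nE\sum d_{uv}\to\frac\lambda2E(\xi+\xi'-1)_+$, with $\xi,\xi'$ drawn from $\pi$.

Since $(m_o)_+=m_o1_{o\in S}$, we obtain
$$nE(m_o)_+\ge E\Big[\sum_{uv\subseteq S}(\gamma_{u\to v}+\gamma_{v\to u})-t|S|\Big]-o(n)=E\Big[H_t(S)+\sum_{uv\in E}d_{uv}\Big]-o(n).$$
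Comparison with the empty set gives $H_t(S)\ge-o(n)$. Therefore $EB(\pi)\ge0$. But $B(\pi)\le\Psi(\rho)=0$, so $\pi\in\{0,\nu_\rho\}$ almost surely, by Lemma 3.2(a).

*The two cases.* If $\pi=0$, then $m=-t<0$, so $S$ has negligible size. For the other case, force all vertices at distance more than $r$ from $o$ into the set. This can only increase $m_o$, and dynamic programming on the ball gives $m_o+t\le Y_o^r+o(1)$. In a joint limit with $\mathcal T$, we thus have $m+t\le Y_o$. Local statistics concentrate, so $\mathcal T$ is independent of $\pi$. Given $\pi=\nu_\rho$, the two sides therefore have the same law, and they are equal. Hence $m>0$ on $\{o\in\mathcal C_\rho\}$, and $C\setminus S$ has negligible size. □

**Lemma 3.5.** *For every $\delta>0$ there is $\eta>0$ such that whp every $U$ with $H_\rho(U)\ge-\eta n$ satisfies $|U|\le\delta n$ or $|C\setminus U|\le\delta n$.*

*Proof.* Suppose not. Let $\hat C$ be a local set with $|C\triangle\hat C|\le\delta n/4$ whp. By the Efron–Stein inequality,
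$$\max_U\ \min\big(H_\rho(U),\ |U|-\delta n/2,\ |\hat C\setminus U|-\delta n/2\big)$$
has variance $O(n)$. So, along a subsequence, there is whp a set $U$ with $H_\rho(U)\ge-\eta_nn$ and $|U|,|C\setminus U|\ge\delta n/5$, where $\eta_n\to0$. We may also assume $M_\rho\le\eta_nn$ whp.

By Lemma 3.3(a) and mass transport, a local limit of $U\cap C$ contains the root with positive probability. After decreasing $\delta$, both $U\cap C$ and $C\setminus U$ have at least $\delta n$ vertices, with probability bounded away from zero.

*Few edges join these two sets.* Put $\phi_0(v)=1_C(v)(\frac12\deg_C(v)-\rho)$. For every set $S$,
$$\phi_0(S)=H_\rho(S\cap C)+\tfrac12e(S\cap C,C\setminus S).$$
Given $\kappa>0$, choose a bounded local $\phi$ with $\|\phi-\phi_0\|_1\le\kappa n$ whp. Apply Lemma 3.4 with $\varepsilon_n=(\eta_n+n^{-1/2})^{1/2}$. Its set $S$ has $\phi_0(S)=o(n)$, because $H_\rho(C)=o(n)$. Comparing $S$ with $U$ gives
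$$\varepsilon_n\phi(U)\le\varepsilon_n\phi(S)+2\eta_nn+J.$$
As $\kappa$ is arbitrary, $\phi_0(U)\le o(n)$. Supermodularity gives $H_\rho(U\cap C)\ge H_\rho(U)+H_\rho(C)-M_\rho\ge-o(n)$. Hence $e(U\cap C,C\setminus U)=o(n)$.

*No such cut exists.* We sprinkle edges, as in (Łuczak and McDiarmid 2001). Write $G=G'\cup G''$, with $G'=G(n,\lambda'/n)$ and $G''$ independent, of edge probability at least $(\lambda-\lambda')/n$. Let $C'$ be the copy of $\mathcal C_t$ for $G'$, at the same $t$. Messages increase with the edge set, so $|C'\setminus C|=o(n)$. By continuity of $a_t$ in $\lambda$, we can fix $\lambda'<\lambda$ with $|C\setminus C'|\le\delta n/2$ whp. Our cut then gives a cut of $C'$ with sides of size at least $\delta n/2$ and $o(n)$ crossing edges in $G$.

By [B], $G'[C']$ has $o(n)$ components. So whp at most $2^{o(n)}\sum_{i\le\kappa n}\binom{\lceil\lambda n\rceil}i$ cuts of $C'$ have at most $\kappa n$ crossing edges in $G'$. Put $b=(\lambda-\lambda')\delta^2/4$. A cut with both sides of size at least $\delta n/2$ receives fewer than $bn/2$ edges of $G''$ with probability at most $e^{-bn/8}$. For small $\kappa$, a union bound gives the contradiction. □

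The next lemma bounds the cost of fixing $K$.

**Lemma 3.6.** *Let $q\ge1$. Uniformly over the sets $S$ such that $e(W)\le q|W|$ for all $W\subseteq K\setminus S$,*
$$e(S\cup K)-e(S)\ge(s+1-q)|K\setminus S|-o(n).$$

*Proof.* Put $W=K\setminus S$ and use the messages of Algorithm 1. By local convergence they satisfy [A] up to errors of total $o(n)$, independently of $W$. The left side is at least the number of edges of $G[K]$ meeting $W$. This is at least
$$\sum_{v\in W}Y^r_v-\sum_{uv\subseteq W}(\xi^r_{u\to v}+\xi^r_{v\to u}-1)-o(n).$$
In each component of $G[W]$, keep a spanning tree and, if possible, one more edge. The kept edges can be assigned to distinct endpoints. By [A], the term of the edge assigned to $v$ is at most $Y_v^r-s$, which is nonnegative. At most $(q-1)|W|$ edges remain, and each has a term at most $1$. □

Two maximizers $S_1\subsetneq S_2$ for $M_t^K$ are *consecutive* if no maximizer lies strictly between them.

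**Lemma 3.7.** *For $1<t<s$ we have $M^K_t/n\to B_t$. Uniformly for $t$ in a compact subset of $(1,s)$, consecutive maximizers satisfy $|S_2\setminus S_1|=o(n)$.*

*Proof.* Let $\mathcal U$ be a local limit of maximizers, possibly after conditioning. Lemma 3.3 applies to it. By [A] and [B], the messages split each edge of $\mathcal U$ not inside $\mathcal C_t$ among its endpoints in $\mathcal L_t$, and every vertex of $\mathcal U\cap\mathcal L_t$ receives exactly $t$. By mass transport these edges and vertices cancel in $H_t$. The first claim follows from [C].

Suppose that, with probability bounded away from zero, there are consecutive maximizers at some $t_n$ with $|S_2\setminus S_1|\ge\delta n$. The slope of the convex function $M_t^K/n$ jumps by at least $\delta$ at $t_n$. So $t_n$ approaches the finite set of such jumps of $B_t$, and after conditioning we may assume $t_n\to t$ for a fixed $t$.

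Take local limits $\mathcal S_1\subseteq\mathcal S_2$, to which Lemma 3.3 applies. With positive probability $o\in\mathcal S_2\setminus\mathcal S_1\subseteq\mathcal L_t$. Then
$$W=D(o)\setminus\mathcal S_1,\qquad W'=D^-(o)\cap\mathcal S_2$$
are finite nonempty subsets of $\mathcal S_2\setminus\mathcal S_1$.

Sum the messages entering the vertices of $W$. An edge inside $W$ contributes $1$. So does an edge from $\mathcal S_1$, since its endpoint there needs no vertex of $W$. Other edges contribute $0$. Thus adding $W$ to $\mathcal S_1$ adds exactly $t|W|$ edges. In the same way, removing $W'$ from $\mathcal S_2$ removes exactly $t|W'|$ edges.

Sets of bounded size with these two properties therefore occur together in $G$. The sets $S_1\cup W$ and $S_2\setminus W'$ lie strictly between $S_1$ and $S_2$, so neither is a maximizer. The first gives $t<t_n$ and the second gives $t>t_n$, a contradiction. □

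**Algorithm 2.**

1. Compute $K$ by Algorithm 1. If $|K|>k$, return any $k$ vertices.
2. Find an optimal solution $x$ of $(PL_K)$.
3. Examine each vertex once. If its coordinate is fractional, test whether it can be set to $0$ or $1$, keeping the current integral coordinates and the optimal value. If so, update $x$.
4. Return the vertices with $x_v=1$, completed arbitrarily to $k$ vertices.

The algorithm solves at most $2n+1$ linear programs. Define
$$F(\alpha)=\inf_{1<t<t_c}(B_t+\alpha t).$$

**Lemma 3.8.** *Let $\rho<t_1<s$ and $a_{t_1}<\alpha<\alpha^*$. Suppose that whp some optimal $k$-set $S$ satisfies the hypothesis of Lemma 3.6 with $q=1+s-t_1$. Then $OPT$, $LP_K$ and the value returned by Algorithm 2 all equal $nF(\alpha)+o(n)$.*

*Proof.* Whp $|K|\le k$, since $\mathcal K\subseteq\mathcal C_{t_1}$. Lemma 3.7 holds for every stable rational parameter, so $B_t$ is convex on $(1,t_c)$. Evaluating $H_{t'}$ on $C_t\cup K$ shows that $-a_t$ is a subgradient at $t$. Thus $B_t+\alpha t$ has a negative subgradient at $\rho$ and a positive one at $t_1$. By (1), $LP_K/n\to F(\alpha)$, and a multiplier $t_n$ lies in $[\rho-o(1),t_1+o(1)]$.

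Lemma 3.6 now gives
$$OPT=H_{t_n}(S)+t_nk\le H_{t_n}(S\cup K)+t_nk+o(n)\le LP_K+o(n).$$

After step 3, the maximizers $S_1=\{x=1\}$ and $S_2=\{x>0\}$ are equal or consecutive. Indeed, mixing an intermediate maximizer with $S_1$ or $S_2$ would give an optimal solution with a further integral coordinate, whose test would have succeeded. By Lemma 3.7,
$$e(S_1)=LP_K-t_n(k-|S_1|)=LP_K-o(n).$$
The returned value lies between $e(S_1)$ and $OPT$. □

**Theorem 3.9.** *Fix $\lambda>1$, and let $G=G(n,\lambda/n)$ and $k/n\to\alpha$.*

*(a) If $\alpha=\alpha^*$, then $OPT/n$ and $LP/n$ both tend to $\rho\alpha$. If $0<\alpha<\alpha^*$, then $LP/n\to\rho\alpha$, but $OPT\le(\rho\alpha-\eta)n$ whp for some $\eta=\eta(\lambda,\alpha)>0$.*

*(b) There are $\alpha_1<\alpha^*$ and a rational $s$, depending only on $\lambda$, such that for $\alpha_1<\alpha<\alpha^*$*
$$\frac{OPT}n\to F(\alpha)<\rho\alpha,\qquad\frac{LP_K}n\to F(\alpha),$$
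*and Algorithm 2 returns $k$ vertices inducing $OPT-o(n)$ edges.*

*Proof.* (a) By (1), $LP\le\rho k+o(n)$. The set $C=C_\rho$ has $\alpha^*n+o(n)$ vertices and $\rho|C|+o(n)$ edges, which settles the case $\alpha=\alpha^*$. For $\alpha<\alpha^*$, the vector $\frac k{|C|}1_C$ gives $LP\ge\rho k-o(n)$. The gap follows from Lemma 3.5 with $\delta<\min(\alpha,\alpha^*-\alpha)$.

(b) Choose $\rho<t_1<s<t_c$ with $s$ rational, and put $q=1+s-t_1$. Choose $\delta<\alpha^*$ so small that Lemma 2.2 applies to sets of size at most $2\delta n$. Take $\eta$ from Lemma 3.5 and put
$$\alpha_1=\max(a_{t_1},\ \delta,\ \alpha^*-\eta/\rho).$$
Then $\alpha_1<\alpha^*$ by Lemma 3.2(c).

Let $\alpha_1<\alpha<\alpha^*$. A random $k$-subset of $C$ induces on average $\rho\alpha^2n/\alpha^*+o(n)$ edges. Hence an optimal $k$-set $S$ has
$$H_\rho(S)\ge-\rho(\alpha^*-\alpha)n-o(n)\ge-\eta n\quad\text{whp}.$$
Lemma 3.5 gives $|C\setminus S|\le\delta n$. Since $|K\setminus C|=o(n)$, we get $|K\setminus S|\le2\delta n$ whp, and Lemma 3.8 applies. The strict inequality follows from (a). □

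## 4. Application to large degrees and comparisons

The proof above gives no numerical value for $\alpha_1$. For large $\lambda$, the trivial bound $|K\setminus S|\le n-k$ can replace Lemma 3.5.

**Corollary 4.1.** *For all sufficiently large $\lambda$, we have $\alpha^*\ge1-e^{-\lambda/14}$, and Theorem 3.9(b) holds with $\alpha_1=1-10^{-4}(\lambda\ln\lambda)^{-1/2}$.*

*Proof.* For integer $t$ we have $T(b\delta_1)=\lambda P(\mathrm{Po}(b)\ge t)\,\delta_1$. We use the bound $P(\mathrm{Po}(b)\le b-y)\le e^{-y^2/2b}$.

At $t=\lceil0.6\lambda\rceil$ it gives $\nu_t\succeq0.99\lambda\delta_1$, and then $a_t\ge1-e^{-\lambda/14}$. By (2), $B_t\le\lambda/2-ta_t<0$. Hence $\rho<t$ and $\alpha^*\ge a_t$.

Now put $w=\sqrt{\lambda/\ln\lambda}$, $b=\lambda-w$ and $m=\lceil w\rceil$. Let $s$ be the largest integer with $P(\mathrm{Po}(b)<s)<w/\lambda$. Then $\lambda P(\mathrm{Po}(b)\ge s)>b$, so $s$ is stable. Since $P(\mathrm{Po}(b)<b-2\lambda/w)\le\lambda^{-2}$, the integers $j\in[b-2\lambda/w,s]$ carry $\mathrm{Po}(b)$-probability at least $w/2\lambda$. Each of them has $j-m\ge\lambda(1-3/w)$, and so
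$$\frac{P(\mathrm{Po}(\lambda)=j-m)}{P(\mathrm{Po}(b)=j)}=e^{-w}\Big(\frac\lambda b\Big)^j\frac{j!}{(j-m)!\,\lambda^m}\ge e^{-3}\Big(1-\frac3w\Big)^m\ge e^{-7}.$$

Take $t_1=s-m\ge\lambda(1-3/w)>\rho$. Then
$$1-a_{t_1}\ge P(\mathrm{Po}(\lambda)\le t_1)\ge e^{-7}w/2\lambda>10^{-4}w/\lambda=1-\alpha_1.$$
Lemma 2.2 applies with $q=m+1$ and $\delta=1-\alpha_1$. Since $|K\setminus S|\le n-k$, Lemma 3.8 completes the proof. □

For an example, take $\lambda$ large and an integer $t$ with $0.6\lambda\le t\le\lambda-3\sqrt{\lambda\ln\lambda}$. The estimates above give $1-\lambda^{-2}\le a_t<\alpha^*$. Let $\beta$ be the largest root of $\beta=\lambda P(\mathrm{Po}(\beta)\ge t)$. Then
$$a_t=P(\mathrm{Po}(\beta)>t),\qquad F(a_t)=\beta^2/2\lambda.$$
These are the limiting numbers of vertices and edges, divided by $n$, of the $(t+1)$-core (Pittel et al. 1996). Each of these cores is therefore a densest subgraph of its size, up to $o(n)$ edges, although the linear relaxation has a gap of order $n$ there.

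For small degrees, Table 1 gives values obtained numerically from $B_\rho=0$. The ordinary relaxation has a gap of order $n$ at every positive $\alpha$ below the last column.

| $\lambda$ | $\rho$ | $\alpha^*$ |
|---|---|---|
| 2.332 | 3/2 | 0.313 |
| 3.588 | 2 | 0.503 |
| 5.755 | 3 | 0.745 |

TABLE 1. *The smallest relative size at which the linear relaxation is asymptotically exact.*

The guarantee of (Billionnet and Roupin 2008) holds for every graph, and equals $8\alpha/9$ here. On the interval of Theorem 3.9(b), Algorithm 2 has ratio $1-o(1)$ for the random graph. By part (a), no analysis which compares a solution with $LP$ can establish this.

## 5. Conclusion

On sparse random graphs, the linear relaxation of DSP has a gap of order $n$ at every positive relative size below $\alpha^*$. The problem nevertheless remains asymptotically solvable in polynomial time on an interval below that point, once a fractional core is fixed. We have not determined where the formula $F(\alpha)$ stops being valid, and for $\alpha\le\alpha_1$ we prove only the gap. Can a polynomial-time algorithm be asymptotically optimal for every $\alpha$?
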